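# Finite-horizon optimality for continuous-time Markov decision processes without Lyapunov functions: a sharp condition on the transition rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study denumerable continuous-time Markov decision processes over a finite horizon. The transition rates are stable, possibly unbounded, and measurable in time, and the policies are randomized and history-dependent. We replace the Lyapunov conditions of Guo, Huang and Huang (2015) by two requirements: the value function is well defined and finite, and $\sum_n 1/(\Gamma_n(n+Q_n))=\infty$ along every infinite sequence of feasible transitions. Here $Q_n$ is the largest jump rate met in $n$ steps, and $\Gamma_n$ is the geometric mean of the factors by which the rates met can increase in time. Then the value function solves the optimality equation, $\varepsilon$-optimal deterministic Markov policies exist for every $\varepsilon>0$, and an optimal policy exists if and only if the supremum in the equation is attained almost everywhere. If the rewards are also bounded below, the value function is the only solution bounded below, with no restriction on growth. The condition is sharp: for any nondecreasing bounds that make the series converge, we construct a model in which uniqueness fails and no policy is optimal.

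## 1. Introduction

Finite-horizon continuous-time Markov decision processes (CTMDPs) with bounded transition rates were studied by Miller [13], Pliska [14], and Yushkevich [17]. Yushkevich obtained $\varepsilon$-optimal Markov policies when the value function is bounded, and asked whether this boundedness can be dropped; the question is quoted in [6, Section 2].

Guo, Huang and Huang [6, Theorem 4.1] allowed unbounded transition and reward rates. They proved that the value function is the unique solution of the optimality equation in a weighted space, and that an optimal deterministic Markov policy exists. Besides continuity and compactness, they need two Lyapunov functions: $\omega$, which dominates the rewards, and $\omega'$, which dominates $\omega$ times the jump rate. Related conditions appear in [15], in the extension to piecewise deterministic processes [10], and in work on games up to the present [8], [9]. For discounted problems, Blok and Spieksma [3] and Guo, Piunovskiy and Zhang [7] weakened the requirement on $\omega'$, and [7] bounds the rewards on one side only. All these results for unbounded rates dominate the rewards by a Lyapunov function. This excludes, for instance, exponential rewards in a linear birth process, even when the value is finite.

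We ask instead for which transition rates finiteness of the value is enough. Our models have the following features:

1. the rates may be unbounded, and need only be measurable in time;
2. the rewards may have either sign, with no prescribed growth;
3. the action sets need not be compact;
4. the policies may be randomized and history-dependent.

First, we show that under a divergence condition on the rates (Assumption 3.2(a) or (b)), the remainder in Dynkin's formula vanishes for *every* excessive function and every deterministic Markov policy (Theorem 3.1). This is the main new step.

Second, under this condition and finiteness of the value, we obtain the optimality equation, $\varepsilon$-optimal Markov policies, and an exact criterion for the existence of an optimal policy (Theorem 4.1). For rewards bounded below, uniqueness holds among all solutions bounded below. This is an analog of Widder's theorem on positive temperatures [16], in contrast to uniqueness under growth restrictions as in [6] or, for the heat equation on graphs, [11]. We also admit a weakened Lyapunov condition as an alternative, so that Theorem 4.1 contains [6, Theorem 4.1].

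Finally, we prove that the divergence conditions are sharp as conditions on the bounds of the rates (Proposition 5.1). For Yushkevich's question on a finite horizon, bounded rates and a finite value give $\varepsilon$-optimal Markov policies in homogeneous models, but not in all nonhomogeneous ones. Remark 5.1 gives the threshold.

Section 2 formulates the problem. Section 3 contains the assumptions and the key estimate, Section 4 the main theorem, and Section 5 the examples.

## 2. The optimal control problems

Fix $T>0$ and let $I:=[0,T]$. The model is that of [6]:

(i) $S$ is a denumerable state space and $A$ is a Borel action space. The sets $A(t,i)\subset A$ are nonempty, and $\mathbb K:=\{(t,i,a):t\in I,\ i\in S,\ a\in A(t,i)\}$ is Borel.

(ii) The reward rate $r$ is a real Borel function on $\mathbb K$, and the terminal reward $g$ is a real function on $S$.

(iii) The rates $q(j\mid t,i,a)$ are Borel, nonnegative for $j\ne i$, and sum to zero over $j$. With $q(t,i,a):=-q(i\mid t,i,a)$, they are stable: $q^*(i):=\sup_{t,a}q(t,i,a)<\infty$.

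A *history* is a sequence $h=(t_0,i_0,\dots,t_k,i_k)$ with $0\le t_0<\dots<t_k\le T$. A *policy* is a universally measurable stochastic kernel $\pi(da\mid h,s)$, $s\in(t_k,T]$, concentrated on $A(s,i_k)$. It is *Markov* if it depends only on $(s,i_k)$. Let $\Pi$ be the set of all policies, and $\Pi_m^d$ the set of deterministic Markov policies $f(s,i)$.

We use two measurability facts [1, Propositions 7.47 and 7.49]. The supremum over $a$ of a Borel function on $\mathbb K$ is universally measurable. A Borel subset of $\mathbb K$ with nonempty $(t,i)$-sections contains the graph of some $f\in\Pi^d_m$.

Write $r_\pi(h,s)$, $q_\pi(j\mid h,s)$, and $q_\pi(h,s)$ for the averages of the data at $(s,i_k)$ under $\pi(da\mid h,s)$. Put $e_\pi(h,s):=\exp(-\int_{t_k}^sq_\pi(h,y)\,dy)$. Given $h$, the next jump occurs in $ds$ and leads to $j\neq i_k$ with probability $e_\pi(h,s)q_\pi(j\mid h,s)\,ds$. This defines the law $\mathbb P^\pi_{t,i}$ of the process $x_s$ started at $(t,i)$, with jump times $T_n$ and successive states $X_n$. No reward is earned after an explosion. Let
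$$V^\pm_\pi(t,i):=\mathbb E^\pi_{t,i}\Big[\int_t^T\!\!\int_A r^\pm(s,x_s,a)\,\pi(da\mid\cdot,s)\,ds+g^\pm(x_T)\Big].$$
Set $V_\pi:=V_\pi^+-V_\pi^-$ when one of the two terms is finite, and $V^*:=\sup_{\pi\in\Pi}V_\pi$. A policy is *$\varepsilon$-optimal* if $V_\pi(0,i)\ge V^*(0,i)-\varepsilon$ for all $i$, and *optimal* if it is $0$-optimal.

For $h=(t,i)$, let $\pi[s,j]$ be the continuation of $\pi$ given that the process stays at $i$ on $[t,s)$ and is at $j$ at time $s$; here $j=i$ is allowed. Conditioning on the first jump gives
$$V_\pi(t,i)=e_\pi(h,T)g(i)+\int_t^Te_\pi(h,s)\Big[r_\pi(h,s)+\sum_{j\ne i}q_\pi(j\mid h,s)V_{\pi[s,j]}(s,j)\Big]ds\tag{2.1}$$
whenever $r,g\ge0$ or $V_\pi(t,i)$ is finite.

Let $\mathcal C$ consist of the real functions $\varphi$ on $I\times S$ such that, for each $i$, $\varphi(\cdot,i)$ is absolutely continuous and, for almost every (a.e.) $t$, $\sum_{j\ne i}\varphi^+(t,j)q(j\mid t,i,a)<\infty$ for all $a\in A(t,i)$. Put
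$$D^a\varphi(t,i):=\varphi'(t,i)+\sum_j\varphi(t,j)q(j\mid t,i,a).$$
The *optimality equation* for $\varphi\in\mathcal C$ is
$$\sup_{a\in A(t,i)}[r(t,i,a)+D^a\varphi(t,i)]=0\ \text{ for a.e. }t,\qquad\varphi(T,i)=g(i),\qquad i\in S.\tag{2.2}$$

**Definition 2.1.** A function $\varphi\in\mathcal C$ is a *subsolution* if the supremum in (2.2) is a.e. nonnegative and $\varphi(T,\cdot)\le g$. It is a *supersolution* if both inequalities are reversed. It is *excessive* if $\varphi\ge0$ and $\sup_aD^a\varphi\le0$ a.e.

Nonnegative constants, and sums of two excessive functions, are excessive.

## 3. Preliminaries

**Assumption 3.1.** For every $i$, $V_\pi(0,i)$ is defined for all $\pi\in\Pi$, and $V^*(0,i)$ is finite.

This implies
$$V^+_\pi(0,i)<\infty\quad\text{for all }\pi\in\Pi,\ i\in S.\tag{3.1}$$
Under any policy the process stays at $i$ during $[0,t]$ with probability at least $e^{-q^*(i)t}$. Hence (3.1) makes every $V_\pi^+$ finite on $I\times S$.

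Write $i\to j$ if $j\ne i$ and $q(j\mid t,i,a)>0$ for some $t$ and $a\in A(t,i)$. A *path* is an infinite sequence $i_0\to i_1\to\cdots$. For $u:S\to[0,\infty)$, let
$$N_tu(i):=\sup_{a\in A(t,i)}\sum_{j\ne i}u(j)q(j\mid t,i,a).$$

**Assumption 3.2.** At least one of the following holds.

(a) There is a function $\gamma:S\to[1,\infty)$ such that
$$N_tu(i)\le\gamma(i)N_su(i)\quad\text{for all }s\le t,\ i\in S,\ u\ge0,\tag{3.2}$$
and along every path
$$\sum_{n\ge1}\frac1{\Gamma_n(n+Q_n)}=\infty,\quad\text{where }\Gamma_n:=\Big(\prod_{k<n}\gamma(i_k)\Big)^{1/n},\quad Q_n:=\max_{k\le n}q^*(i_k).\tag{3.3}$$

(b) The action sets and transition rates do not depend on $t$, and $\sum_n1/(1+q^*(i_n))=\infty$ along every path.

(c) There are functions $\omega,\omega'\ge1$ on $S$ and constants $c,M\ge1$ such that $r^+,g^+\le M\omega$, and $\sum_jw(j)q(j\mid t,i,a)\le cw(i)$ on $\mathbb K$ for $w=\omega,\omega'$. Moreover, $\sum_n1/(1+q^*(i_n))=\infty$ along every path on which $\omega'/\omega$ is bounded.

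Under (a) or (b), let $\mathcal E$ be the set of all excessive functions. Otherwise let $\mathcal E$ be the set of excessive functions bounded by a multiple of $\omega$.

**Remark 3.1.** (i) Conditions (a) and (b) do not involve the rewards. Inequality (3.2) holds if $A(t,i)$ does not depend on $t$ and $q(j\mid t,i,a)\le\gamma(i)q(j\mid s,i,a)$ for $j\ne i$ and $s\le t$. Condition (3.3) holds if $\gamma$ is bounded and $q^*(i_n)=O(n\log n)$ along every path.

(ii) Conditions (a) and (b) typically fail when single jumps can reach states with arbitrarily large rates. Condition (c), which follows the idea of [3] and [7], is meant for such models. It is implied by [6, Assumptions 3.1 and 3.2], because there $q^*$ is bounded by a multiple of $\omega'/\omega$.

For $f\in\Pi^d_m$, write $q_f(j\mid s,i):=q(j\mid s,i,f(s,i))$ and $q_f(s,i):=q(s,i,f(s,i))$. Define
$$J_fu(t,i):=\int_t^Te^{-\int_t^sq_f(y,i)dy}\sum_{j\ne i}u(s,j)q_f(j\mid s,i)\,ds.$$
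Then $J_f^nu(t,i)=\mathbb E^f_{t,i}[u(T_n,X_n);T_n\le T]$. This is the remainder in Dynkin's formula stopped at $T_n$.

**Lemma 3.1.** (i) *If $r,g\ge0$ and $v\ge0$ is a supersolution, then $V_\pi\le v$ for all $\pi$. Every excessive $v$ satisfies $J_fv\le v$.*

(ii) *Assume (3.1), and let $u$ be a subsolution bounded above by an excessive function. For each $\varepsilon>0$ there is $f\in\Pi^d_m$ such that*
$$r(t,i,f(t,i))+D^{f(t,i)}u(t,i)\ge-\varepsilon/T\quad\text{for all $i$ and a.e. }t.\tag{3.4}$$
*If $f$ satisfies (3.4) with some $\varepsilon\ge0$, then $u\le V_f+\varepsilon+\liminf_nJ_f^nu^+$.*

*Proof.* (i) Let $h=(t,i)$. Average $r+D^av\le0$ under $\pi(da\mid h,s)$, multiply by $e_\pi(h,s)$, and integrate. This gives
$$v(t,i)\ge e_\pi(h,T)g(i)+\int_t^Te_\pi(h,s)\Big[r_\pi(h,s)+\sum_{j\ne i}q_\pi(j\mid h,s)v(s,j)\Big]ds.$$
By induction, $v$ dominates the expected reward of the first $n$ sojourns under every policy. Let $n\to\infty$. The case $r=g=0$ of the display gives $J_fv\le v$.

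(ii) Outside a Borel null set of times, the triples with $r+D^au\ge-\varepsilon/T$ form a Borel set with nonempty sections. So $f$ exists. Integrating (3.4) as in (i) gives $u\le c_f+J_fu$, where $c_f$ is the expected reward of the first sojourn for the data $(r+\varepsilon/T,g)$. All $J_f^kc_f^+$ are finite by (3.1), and all $J_f^ku^+$ are finite by (i). Hence
$$u\le\sum_{k<n}J_f^kc_f+J_f^nu^+.$$
Apply monotone convergence to the positive and negative parts of the rewards. The sum then has a limit that is at most $V_f+\varepsilon$. ∎

Let $p(j\mid t,i,a):=q(j\mid t,i,a)+q^*(i)\delta_{ij}\ge0$. For Borel $u$, define, when meaningful,
$$\Phi u(t,i):=e^{-q^*(i)(T-t)}g(i)+\int_t^Te^{-q^*(i)(s-t)}\sup_a\Big[r(s,i,a)+\sum_ju(s,j)p(j\mid s,i,a)\Big]ds.$$
If the supremum is integrable on $I$, then $\Phi u(\cdot,i)$ is absolutely continuous and, a.e.,
$$(\Phi u)'(t,i)-q^*(i)\Phi u(t,i)+\sup_a\Big[r(t,i,a)+\sum_ju(t,j)p(j\mid t,i,a)\Big]=0.\tag{3.5}$$

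**Lemma 3.2.** *Under (3.1), $W:=\sup_\pi V_\pi^+$ is finite and solves (2.2) for the data $(r^+,g^+)$. In particular, $W$ is excessive.*

*Proof.* We first show that $W(0,i)<\infty$, by a mixing argument familiar from discrete time. Suppose that $V^+_{\pi_m}(0,i)\ge2^m$ for all $m\ge1$. Under $\mathbb P^{\pi_m}_{0,i}$, the history at time $s$ has density
$$\ell_m(h,s)=e_{\pi_m}(h,s)\prod_{l=1}^ke_{\pi_m}(h_{l-1},t_l)\,q_{\pi_m}(i_l\mid h_{l-1},t_l),$$
where $h_l$ are the initial segments of $h$. For each $h$ this is bounded uniformly in $m$. Put $\ell:=\sum_m2^{-m}\ell_m$. Let $\pi:=\ell^{-1}\sum_m2^{-m}\ell_m\pi_m$ where $\ell>0$, and $\pi:=\pi_1$ elsewhere. Then
$$\ell((0,i),0)=1,\qquad\partial_s\ell(h,s)=-q_\pi(h,s)\ell(h,s),\qquad\ell((h,s,j),s)=q_\pi(j\mid h,s)\ell(h,s).$$
These relations identify $\ell$ as the density under $\mathbb P^\pi_{0,i}$. So $V^+_\pi(0,i)=\sum_m2^{-m}V^+_{\pi_m}(0,i)=\infty$, contrary to (3.1).

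Now take finite sets $S_n\uparrow S$, and let $\Phi_n$ be the operator $\Phi$ for the data $(r^+\wedge n,g^+)$. Put $w_0:=0$ and $w_n:=\mathbf 1_{S_n}\Phi_nw_{n-1}$. These functions are bounded and increase with $n$. Each is a subsolution for $(r^+,g^+)$: on $S_n$ this follows from (3.5) and $w_{n-1}\le w_n$, and off $S_n$ from $w_n\ge0$.

A visit to $j$ lasts until $T$ with conditional probability at least $e^{-q^*(j)T}$. Hence $\sum_k\mathbb P^f_{t,i}(T_k\le T,X_k=j)<\infty$, and $J_f^kw_n\to0$ as $k\to\infty$. By Lemma 3.1(ii), $w_n\le W$.

By monotone convergence, $w:=\lim_nw_n$ is a fixed point of $\Phi$ for $(r^+,g^+)$. Since $w(0,i)\le W(0,i)<\infty$, the supremum in $\Phi w$ is integrable. Thus $w\in\mathcal C$, and $w$ is a solution by (3.5). Lemma 3.1(i) gives $W\le w$, so $W=w$. ∎

Under Assumption 3.2(c), $M(1+T-t)e^{c(T-t)}\omega(i)$ is a supersolution for $(r^+,g^+)$, so it dominates $W$. Therefore $W\in\mathcal E$ whenever Assumptions 3.1 and 3.2 hold.

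**Lemma 3.3.** *Under Assumption 3.1, $V^*$ is finite and Borel, and $\Phi V^*$ is a subsolution with $V^*\le\Phi V^*\le W$.*

*Proof.* Clearly $V^*\le W$. Fix $h=(t,i)$ and a policy $\pi$ with $V_\pi(t,i)$ finite. The bracket $B(s)$ in (2.1) is integrable. Put $U(s):=V_{\pi[s,i]}(s,i)\le V^*(s,i)$. By (2.1) applied to $\pi[s,i]$, $U$ is absolutely continuous on $[t,T]$, with
$$U'=q_\pi(h,\cdot)U-B,\qquad U(t)=V_\pi(t,i),\qquad U(T)=g(i).$$
Taking $t=0$ shows that $V^*>-\infty$. By continuity of $U$, each set $\{s:V^*(s,i)>x\}$ contains a right neighborhood of each of its points other than $T$. Such a set differs from its interior by a countable set, so $V^*$ is Borel.

For a.e. $s\in[t,T]$,
$$q^*(i)U(s)-U'(s)\le\int_A\Big[r(s,i,a)+\sum_jV^*(s,j)p(j\mid s,i,a)\Big]\pi(da\mid h,s).\tag{3.6}$$
Here the sum and the integral may be interchanged because $V^*\le W$ and $W$ is excessive.

The supremum in $\Phi V^*$ has an integrable lower bound by (3.6) with $t=0$. It has the integrable upper bound $q^*W-W'$ by Lemma 3.2, which also gives $\Phi V^*\le W$. Integrating (3.6) against $e^{-q^*(i)(s-t)}$ gives $V_\pi(t,i)\le\Phi V^*(t,i)$, so $V^*\le\Phi V^*$. Finally, (3.5) shows that $\Phi V^*$ is a subsolution. ∎

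The next theorem takes the place of the Itô–Dynkin formula of [6].

**Theorem 3.1.** *Under Assumption 3.2, $J_f^nv\downarrow0$ for every $v\in\mathcal E$ and $f\in\Pi^d_m$.*

By Lemma 3.1(i), $J_f^nv$ decreases to a function $d$ with $0\le d\le v$. Dominated convergence gives $d=J_fd$. So $d$ is absolutely continuous in $t$ and vanishes at $T$. We must prove that $d=0$.

*Proof of Theorem 3.1 under (a).* Suppose that $d(t_0,i_0)>0$. By continuity we may take $t_0>0$. The Doob transform $u\mapsto J_f(du)/d$ is a stochastic kernel on $\{d>0\}$ (compare [5]). Let $\hat{\mathbb P}$ be the law of the corresponding chain $(t_n,i_n)$ started at $(t_0,i_0)$. Almost surely $(i_n)$ is a path and $t_0<t_1<\dots<T$. The density of the first $n$ steps is at most
$$\frac{v(t_n,i_n)}{d(t_0,i_0)}\prod_{k=1}^nq_f(i_k\mid t_k,i_{k-1}).\tag{3.7}$$
We show that every trajectory has an unusually fast initial segment, and that such segments have small total probability.

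*Step 1: fast initial segments.* Put $\theta_k:=t_k-t_{k-1}$ and
$$\sigma_n:=\sum_{k=1}^nk\theta_k,\qquad\xi_n:=\sum_{k=1}^nq^*(i_{k-1})\theta_k,\qquad G_n:=\lceil\Gamma_n\rceil,\qquad L_n:=\lceil n+Q_n\rceil.$$
The sums $\sigma_n$ are borrowed from Knopp's proof of Carleman's inequality [12]. Fix $\eta>0$, and call $n$ *good* if
$$G_nL_n\le n^2,\qquad\xi_n\le n,\qquad\sigma_n\le\frac{\eta n^2}{G_nL_n}.$$
By (3.3), $\sum_n1/(G_nL_n)=\infty$. The indices violating the first inequality contribute at most $\sum_nn^{-2}$ to this series. Those violating the third contribute at most
$$\eta^{-1}\sum_n\frac{\sigma_n}{n^2}=\eta^{-1}\sum_kk\theta_k\sum_{n\ge k}n^{-2}\le\frac{2T}\eta.$$
If $n\le N$ and $\xi_n>n$, then $n<\xi_N$. So at most $\xi_N$ indices $n\le N$ violate the second inequality. Since $1/L_n$ is nonincreasing, summation by parts gives
$$\sum_n\frac{\mathbf 1\{\xi_n>n\}}{L_n}\le\sum_n\frac{\xi_n-\xi_{n-1}}{L_n}\le\sum_n\theta_n\le T.$$
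Hence almost every trajectory has a good index.

*Step 2: a Harnack-type inequality.* Excessivity gives $v'(s,j)-q^*(j)v(s,j)+N_sv(s,\cdot)(j)\le0$ a.e. Thus, for $x\le y$,
$$v(x,j)\ge e^{-q^*(j)(y-x)}v(y,j)+\int_x^ye^{-q^*(j)(s-x)}N_sv(s,\cdot)(j)\,ds.\tag{3.8}$$
Fix $n$, an integer $L\ge n+q^*(i_0)$, and times $t_1<\dots<t_n$ in $(t_0,T]$. Put
$$\delta:=t_0/L,\qquad s_k:=t_k-(n-k)\delta\quad(0\le k\le n).$$
Then $s_0\ge0$, $s_n=t_n$, and $s_k-s_{k-1}=\theta_k+\delta$.

Let $s\in[s_k-\delta,s_k]$. By (3.8), $v(s,l)\ge e^{-t_0}v(s_k,l)$ whenever $q^*(l)\le L$. Also $s\le t_k$, so (3.2) gives
$$N_sv(s,\cdot)(j)\ge\frac{e^{-t_0}}{\gamma(j)}\sum_{l\ne j,\ q^*(l)\le L}q_f(l\mid t_k,j)\,v(s_k,l).$$
Use (3.8) with $x=s_{k-1}$ and $y=s_k$, keeping only the integral over $[s_k-\delta,s_k]$. For $q^*(j)\le L$ we obtain
$$v(s_{k-1},j)\ge\frac{\delta e^{-2t_0}e^{-q^*(j)\theta_k}}{\gamma(j)}\sum_{l\ne j,\ q^*(l)\le L}q_f(l\mid t_k,j)\,v(s_k,l).$$
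Iterate this for $k=1,\dots,n$. Since $v(s_0,i_0)\le C_0:=e^{q^*(i_0)T}v(0,i_0)$,
$$\sum_{\substack{i_0\to i_1\to\dots\to i_n\\ Q_n\le L}}e^{-\xi_n}\Gamma_n^{-n}\,v(t_n,i_n)\prod_{k=1}^nq_f(i_k\mid t_k,i_{k-1})\le C_0\Big(\frac{e^{2t_0}L}{t_0}\Big)^n.\tag{3.9}$$

*Step 3: conclusion.* Let $E_{n,G,L}$ be the event that $n$ is good, $G_n=G$, and $L_n=L$. On this event $e^{\xi_n}\Gamma_n^n\le(eG)^n$. Moreover, $(\theta_1,\dots,\theta_n)$ lies in the simplex $\{\sigma_n\le\eta n^2/(GL)\}$, whose volume is
$$\frac1{(n!)^2}\Big(\frac{\eta n^2}{GL}\Big)^n\le\Big(\frac{e^2\eta}{GL}\Big)^n.$$
Sum (3.7) over the states using (3.9), and then integrate over this simplex. With $C_1:=e^{2t_0+3}/t_0$, we get
$$\hat{\mathbb P}(E_{n,G,L})\le\frac{C_0(C_1\eta)^n}{d(t_0,i_0)}.$$
For each $n$ at most $n^3$ pairs $(G,L)$ are possible, since $G\le n$ and $L\le n^2$. By Step 1,
$$d(t_0,i_0)\le C_0\sum_{n\ge1}n^3(C_1\eta)^n.$$
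Letting $\eta\downarrow0$ gives a contradiction. ∎

The other two cases use the following observation. For a bounded function $\beta\ge0$ on $S$, put $\bar\beta(i):=\sup\{\beta(j):j=i\text{ or }i\to j\}$. Suppose that, for some function $\rho\ge1$,
$$\beta(i)\le\frac{\rho(i)}{1+\rho(i)}\,\bar\beta(i)\quad\text{for all }i.\tag{3.10}$$
If $\beta(i)>0$, there is then $j$ with $i\to j$ and $\beta(j)\ge(1+1/(2\rho(i)))\beta(i)$. Since $\beta$ is bounded, *either $\beta=0$, or some path in $\{\beta>0\}$ satisfies $\sum_n1/\rho(i_n)<\infty$.*

*Proof of Theorem 3.1 under (b).* Fix $\lambda\ge1$. Put $\rho:=q^*+\lambda$, $\tilde v:=e^{\lambda t}v$, $\tilde d:=e^{\lambda t}d$, and $Pu(t,i):=\sup_a\sum_ju(t,j)p(j\mid i,a)$. Then, a.e.,
$$\tilde v'-\rho\tilde v+P\tilde v\le0\le\tilde d'-\rho\tilde d+P\tilde d.\tag{3.11}$$
Let $\beta(i)\in[0,e^T]$ be the least nonnegative number such that
$$\tilde v(s,i)\ge(1-\beta(i)e^{-s})\tilde d(t,i)\quad\text{for all }0\le s\le t\le T.$$
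Fix $i$ and $s\le t$, and write $\rho=\rho(i)$ and $\bar\beta=\bar\beta(i)$. By (3.11) and $\tilde d(T,i)=0$, we have $\rho\tilde d(t,i)\le\sup_{z\ge t}P\tilde d(z,i)$. For $y\le t\le z$, homogeneity and the definition of $\beta$ give $P\tilde v(y,i)\ge(1-\bar\beta e^{-y})^+P\tilde d(z,i)$. Hence
$$P\tilde v(y,i)\ge(1-\bar\beta e^{-y})\rho\,\tilde d(t,i)\quad\text{for }y\le t.$$
Integrating the first inequality of (3.11), and using $\tilde v\ge\tilde d$, we find
$$\tilde v(s,i)\ge\tilde d(t,i)\Big[e^{-\rho(t-s)}+\int_s^t\rho e^{-\rho(y-s)}(1-\bar\beta e^{-y})\,dy\Big]\ge\tilde d(t,i)\Big[1-\frac{\rho\bar\beta}{1+\rho}e^{-s}\Big].$$
So (3.10) holds, and (b) forces $\beta=0$. Therefore $v(0,i)\ge e^{\lambda t}d(t,i)$ for every $\lambda\ge1$. It follows that $d(t,i)=0$ for $t>0$, and for $t=0$ by continuity. ∎

*Proof of Theorem 3.1 under (c).* Put $\rho:=c+q^*$, $v_1:=e^{(c+1)(T-t)}\omega$, and $v_2:=e^{(c+1)(T-t)}\omega'$. For $k=1,2$, the drift inequalities give
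$$J_fv_k(t,i)\le v_k(t,i)\int_t^T(c+q_f(s,i))\,e^{-\int_t^s(c+1+q_f(y,i))dy}\,ds\le\frac{\rho(i)}{1+\rho(i)}v_k(t,i).$$
Fix $\delta>0$. Let $\beta(i)$ be the least nonnegative number with $d(\cdot,i)\le\beta(i)v_1(\cdot,i)+\delta v_2(\cdot,i)$. Since $d\le C\omega$ for some $C$, the function $\beta$ is bounded and $\omega'/\omega\le C/\delta$ on $\{\beta>0\}$. The identity $d=J_fd$ gives (3.10), so (c) forces $\beta=0$. Let $\delta\downarrow0$. ∎

## 4. The existence of optimal Markov policies

The following condition serves only to ensure that the supremum in (2.2) is attained.

**Assumption 4.1.** For each $i$ and a.e. $t$:

(i) $A(t,i)$ is compact, $r(t,i,\cdot)$ is upper semicontinuous (u.s.c.), and each $q(j\mid t,i,\cdot)$ is continuous;

(ii) for some real function $w\ge\max\{V^*(t,\cdot),0\}$ on $S$, the sum $\sum_jw(j)q(j\mid t,i,a)$ is finite and u.s.c. in $a$.

Given Assumption 3.1, part (ii) follows from part (i) when each state leads to only finitely many others.

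**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following assertions hold.*

(i) *$V^*$ belongs to $\mathcal C$ and solves (2.2).*

(ii) *For each $\varepsilon>0$ there is $f\in\Pi^d_m$ with $V_f\ge V^*-\varepsilon$ on $I\times S$.*

(iii) *An optimal policy exists if and only if the supremum in (2.2), with $\varphi=V^*$, is attained for every $i$ and a.e. $t$. In that case some $f^*\in\Pi^d_m$ attains it a.e., and every such $f^*$ satisfies $V_{f^*}=V^*$ on $I\times S$. This is the case under Assumption 4.1.*

(iv) *Every solution $\varphi$ of (2.2) with $|\varphi|\le v$ for some $v\in\mathcal E$ equals $V^*$.*

(v) *Suppose that Assumption 3.2(a) or (b) holds and that $V_\pi(0,i)$ is finite for all $\pi$ and $i$. Then $V^*$ is the unique solution of (2.2) whose negative part is dominated by an excessive function. In particular, under (a) or (b), if $r$ and $g$ are bounded below, then $V^*$ is the unique solution that is bounded below.*

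*Proof of Theorems 4.1(i) and 4.1(ii).* By Lemma 3.3, $\Phi V^*$ is a subsolution dominated by $W\in\mathcal E$. For each $\varepsilon>0$, Lemma 3.1(ii) and Theorem 3.1 give $f\in\Pi^d_m$ with
$$V^*\le\Phi V^*\le V_f+\varepsilon\le V^*+\varepsilon.$$
This proves (ii), and shows that $V^*=\Phi V^*$. Now (i) follows from (3.5). ∎

*Proof of Theorem 4.1(iii).* Suppose that the supremum is attained a.e. Outside a Borel null set of times, $\{r+D^aV^*=0\}$ is a Borel set with nonempty sections, so $f^*$ exists. Lemma 3.1(ii) with $\varepsilon=0$ and Theorem 3.1 give $V^*\le V_{f^*}$ for every such $f^*$.

Conversely, let $\pi$ be optimal. Integrate (3.6), with $t=0$, against $e^{-q^*(i)s}$. Since $U(0)=V^*(0,i)=\Phi V^*(0,i)$, the average in (3.6) must equal the finite supremum of its integrand for a.e. $s$. That supremum is therefore attained, and so is the one in (2.2).

Under Assumption 4.1, put $z:=w-V^*(t,\cdot)\ge0$. Then
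$$\sum_jV^*(t,j)q(j\mid t,i,a)=\sum_jw(j)q(j\mid t,i,a)-\sum_{j\ne i}z(j)q(j\mid t,i,a)+z(i)q(t,i,a).$$
By Fatou's lemma this is u.s.c. in $a$. Compactness now gives attainment. ∎

*Proof of Theorem 4.1(iv).* Lemma 3.1(ii) and Theorem 3.1 give $\varphi\le V^*$. Thus $z:=V^*-\varphi$ satisfies $0\le z\le W+v\in\mathcal E$. The series defining $D^aV^*$ and $D^a\varphi$ converge absolutely for a.e. $t$, and
$$\sup_aD^az\ge\sup_a[r+D^aV^*]-\sup_a[r+D^a\varphi]=0,\qquad z(T,\cdot)=0.$$
So $z$ is a subsolution for zero rewards. A second application of Lemma 3.1(ii) and Theorem 3.1 gives $z\le0$. ∎

*Proof of Theorem 4.1(v).* Apply Lemma 3.2 to $(-r,-g)$. The function $W_-:=\sup_\pi V^-_\pi$ is excessive and satisfies $r^-+D^aW_-\le0$. Since $V^*\ge-W_-$, the value function lies in the stated class.

Let $\varphi\ge-v$ be a solution, with $v$ excessive. Then $v_0:=\varphi+v+W_-$ is a nonnegative element of $\mathcal C$, and $D^av_0\le-r-r^-\le0$. So $v_0$ is excessive. Since $|\varphi|\le v_0+v$, part (iv) applies. The last assertion follows by taking $v$ constant. ∎

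**Remark 4.1.** Theorem 4.1 contains [6, Theorem 4.1]. The hypotheses there give Assumption 3.2(c) and $|r|,|g|\le M\omega$. By Lemma 3.1(i), all $V_\pi^\pm$ are bounded by one multiple of $\omega$. So Assumptions 3.1 and 4.1 hold, the latter with $w$ a multiple of $\omega$. Since $e^{c(T-t)}\omega\in\mathcal E$, part (iv) gives uniqueness among all $\omega$-bounded solutions. The bound on the derivative required in [6] follows from (2.2).

## 5. Examples

**Example 5.1.** (A controlled birth process.) Let $S=\{1,2,\dots\}$, $A(t,i)=[0,1]$, and $q(i+1\mid i,a)=-q(i\mid i,a)=ai$. Take $T=\log2$ and $g(i)=2^ie^{-\sqrt i}$. Let $r\le0$ be Borel and u.s.c. in $a$, with $r(t,i,0)=0$.

The function $g$ is increasing. Under every policy, $x_T$ is stochastically dominated by its value under $a\equiv1$, which has the law $\binom{j-1}{i-1}2^{-j}$, $j\ge i$. Hence
$$g(i)\le V^*(0,i)\le\sum_{j\ge i}\binom{j-1}{i-1}e^{-\sqrt j}<\infty.$$
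Assumptions 3.1, 3.2(b), and 4.1 hold, so an optimal deterministic Markov policy exists.

The theorem of [6] does not apply. Its drift inequality gives $\omega(i+1)\le(1+C/i)\omega(i)$ for some $C$, so $\omega$ grows at most polynomially and cannot dominate $g$. For $r=0$ the value is infinite for every horizon longer than $\log 2$. Thus Theorem 4.1 covers even the critical horizon.

We turn to sharpness. Let $\lambda_n>0$ and $\gamma_n\ge1$, $n\ge1$, be nondecreasing sequences. Let $\mathfrak M$ be the class of models on $S=\{0,1,\dots\}$ in which $0$ is absorbing, $i\to j$ implies $j\le i+1$, $q^*(n)\le\lambda_n$, and (3.2) holds with $\gamma(n)=\gamma_n$.

**Proposition 5.1.** (i) *If $\sum_n1/(\gamma_n(n+\lambda_n))=\infty$, then every model in $\mathfrak M$ satisfies Assumption 3.2(a).*

(ii) *If the series converges, then $\mathfrak M$ contains a model with two actions, $r\ge0$, $g=0$, and finite $V^*$, such that:*

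- *equation (2.2) has infinitely many nonnegative solutions;*
- *no policy is optimal;*
- *for no $\varepsilon>0$ does a Markov policy, even a randomized one, satisfy $V_\pi\ge V^*-\varepsilon$ on $I\times S$.*

*If $(\lambda_n)$ is bounded, this model has no $\varepsilon$-optimal Markov policy for any $\varepsilon>0$.*

(iii) *For any positive sequence $(\lambda_n)$, monotone or not, with $\sum_n1/\lambda_n<\infty$, there is a model with the three listed properties and finite $V^*$ whose rates do not depend on time and satisfy $q^*(n)=\lambda_n$.*

*Proof of Proposition 5.1(i).* Along a path, $i_k\le i_0+k$. Hence $\Gamma_n(n+Q_n)\le\gamma_{n+i_0}(n+i_0+\lambda_{n+i_0})$. ∎

*Proof of Propositions 5.1(ii) and 5.1(iii).* In (ii) we may replace $\lambda_n$ by $\lambda_n\wedge n^2$ and $\gamma_n$ by $\gamma_n\wedge n$. This adds at most $n^{-2}$ to the $n$th term of the series. If $(\gamma_n)$ is bounded, the terms $1/(n+\lambda_n)$ are decreasing and summable. Then $n/(n+\lambda_n)\to0$, and so $\sum_n1/\lambda_n<\infty$. In (iii), put $\gamma_n=1$. Two cases remain: $\sum_n1/\lambda_n<\infty$, and $\gamma_n\to\infty$.

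*Step 1.* We construct nondecreasing functions $b_n:I\to[\lambda_n/(2\gamma_n),\lambda_n/2]$ and continuous functions $\psi(\cdot,n)\ge0$ such that
$$\psi(t,n)=\int_t^Te^{-\lambda_n(s-t)}b_n(s)\psi(s,n+1)\,ds\quad(n\ge1),\qquad\psi(0,1)>0.\tag{5.1}$$
For the last condition it suffices that $\psi(0,n)>0$ for some $n$.

If $\sum_n1/\lambda_n<\infty$, let $E_k$ be independent exponential variables with rates $\lambda_k$. Then $b_n:=\lambda_n/2$ and $\psi(t,n):=2^n\mathbb P(\sum_{k\ge n}E_k\le T-t)$ satisfy (5.1).

Suppose now that $\gamma_n\to\infty$. Put $a_n:=1/(\gamma_n(n+\lambda_n))$, so that $1/(2n^3)\le a_n\le1$. Let $\kappa:=e^{T+2}$, and choose $m$ with $\gamma_m\ge\kappa$ and $\kappa\sum_{n>m}a_n<T$. Define
$$\tau_n:=\kappa\sum_{m<l\le n}a_l,\qquad\chi_n(s):=\begin{cases}1/\gamma_n,&s<\tau_n,\\1,&s\ge\tau_n.\end{cases}$$
For $N>m$, let $Z_N(\cdot,N):=1$ and
$$Z_N(t,n):=\int_t^Te^{-\lambda_n(s-t)}\chi_n(s)Z_N(s,n+1)\,ds,\qquad m\le n<N.\tag{5.2}$$
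Write $Y_n:=Z_N(\tau_n,n)$. The functions $e^{-\lambda_nt}Z_N(t,n)$ are nonincreasing in $t$, and $\lambda_{n+1}(\tau_{n+1}-\tau_n)\le\kappa/\gamma_{n+1}\le1$. Restricting (5.2) to $[\tau_n,\tau_{n+1}]$ therefore gives
$$Y_n\ge e^{-1}(\tau_{n+1}-\tau_n)Y_{n+1}=e^{T+1}a_{n+1}Y_{n+1}.\tag{5.3}$$
In particular, $Y_m>0$. In the other direction, for $t\le\tau_n$,
$$Z_N(t,n)\le Y_n+\gamma_n^{-1}\int_t^{\tau_n}e^{-\lambda_n(s-t)}Z_N(s,n+1)\,ds.$$
This can be iterated, since $\tau_n\le\tau_{n+1}$. In the coefficient of $Y_k$, the time increments $\theta_n,\dots,\theta_{k-1}$ have sum at most $T$. Bound the indicator of that constraint by $e^{k(T-\sum\theta_l)}$ and integrate. Using (5.3) and $a_n/a_k\le2k^3$, we obtain
$$Z_N(0,n)\le\sum_{k=n}^Ne^{kT}Y_k\prod_{l=n}^{k-1}a_l\le Y_n\,e^{(T+1)n}\sum_{k\ge1}2k^3e^{-k}.$$
Also $Z_N(t,n)\le e^{\lambda_nT}Z_N(0,n)$, and $Y_n/Y_m$ is bounded in $N$ by (5.3). So, for each $n$, the functions $Z_N(\cdot,n)/Y_m$ are bounded uniformly in $N$. By (5.2) they are uniformly Lipschitz.

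A diagonal subsequence converges, uniformly in $t$ for each $n$, to a solution $Z$ of the recursion (5.2) with $Z(0,m)=1$. Extend $Z$ to $n<m$ by the same recursion. Then
$$b_n:=\lambda_n\chi_n/2,\qquad\psi(t,n):=Z(t,n)\prod_{l<n}(2/\lambda_l)$$
satisfy (5.1).

*Step 2.* We add a stopping action that it always pays to postpone, a device from Blackwell's discrete-time example [2]; see also [4]. Put $\psi(t,0):=0$ and $R(t,n):=b_n(t)\psi(t,n+1)$. State $0$ is absorbing and earns nothing, and $g=0$. In a state $n\ge1$:

- action $0$ earns nothing, and leads to $n+1$ at rate $b_n(t)$ and to $0$ at rate $\lambda_n-b_n(t)$;
- action $1$ earns at rate $\frac n{n+1}R(t,n)$, and leads to $0$ at rate $\lambda_n$.

No rate out of $n$ increases in time by a factor greater than $\gamma_n$, so (3.2) holds. By (5.1), $D^0\psi=0$ and $D^1\psi=-R$. Hence $C\psi$ solves (2.2) for every $C\ge1$.

For a policy $\pi$, let
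$$c_n(t,i):=\mathbb E^\pi_{t,i}\int_t^T\mathbf 1\{x_s=n\}\,\pi(\{1\}\mid\cdot,s)\,R(s,n)\,ds.$$
Then $V_\pi=\sum_n\frac n{n+1}c_n$. Lemma 3.1(i), applied with reward rate $R$ for action $1$, gives $\sum_nc_n\le\psi$. Thus
$$\psi-V_\pi\ge\sum_n\frac{c_n}{n+1}.\tag{5.4}$$
The policy that uses action $1$ exactly in state $N$ earns $\frac N{N+1}\psi(t,i)$ for $i\le N$. So $V^*=\psi$. By (5.4), an optimal policy would have $c_n(0,1)=0$ for all $n$. It would then earn $0<\psi(0,1)$, so no policy is optimal.

Let $\pi$ be Markov with $V_\pi\ge\psi-\varepsilon$ on $I\times S$. By (5.4), $c_n(t,n)\le\varepsilon(n+1)$ for all $t$. A state $n\ge i$ is reached from $i$ with probability at most $2^{i-n}$. Since $\pi$ is Markov,
$$\psi(t,i)\le\varepsilon+\varepsilon\sum_{n\ge i}2^{i-n}(n+1)=\varepsilon(2i+5).$$
But (5.1) and $b_n\le\lambda_n/2$ give $\max_t\psi(t,i)\ge2^{i-1}\psi(0,1)$. This is a contradiction for large $i$.

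Finally, suppose that $\lambda_n\le\lambda$ for all $n$. Then $\psi(t,i)\le e^{\lambda T}\psi(0,i)$, and $c_n(t,n)\le e^{\lambda T}c_n(0,n)$ for Markov $\pi$. So $\varepsilon$-optimality at time $0$ already gives $\psi(t,i)\le e^{2\lambda T}\varepsilon(2i+5)$, and the same contradiction follows. ∎

**Remark 5.1.** For bounded $(\lambda_n)$, Theorem 4.1 and Proposition 5.1 answer Yushkevich's question on a finite horizon as follows. Every model in $\mathfrak M$ satisfying Assumption 3.1 has $\varepsilon$-optimal Markov policies for all $\varepsilon>0$ if and only if
$$\sum_n\frac1{n\gamma_n}=\infty.$$
Thus boundedness of the value can be dropped for $\gamma_n=1+\log n$, but not for $\gamma_n=(1+\log n)^{1+\delta}$ with $\delta>0$. The sharpness concerns the class determined by the bounds $(\lambda_n)$ and $(\gamma_n)$. We do not claim that Assumption 3.2 is necessary for an individual model.
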